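# Private Dueling Bandits with Adversarial, Non-Transitive Preferences: The Cost of Privacy Is Additive

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dueling bandits under pure $\epsilon$-differential privacy when every round has its own preference relation, chosen by an oblivious adversary and allowed to contain cycles. For $K$ arms we give an algorithm with regret $\tilde O(\sqrt{KT}+K/\epsilon)$ with high probability, which is minimax optimal up to logarithmic factors. Without retuning, the same algorithm has regret $\tilde O(\sum_j 1/\Delta_j+K/\epsilon)$ against a Condorcet winner with gaps $\Delta_j$, and it tolerates corruptions. For any compact decision space in $d$ dimensions with time-varying bi-affine preferences, we obtain regret $\tilde O(d^{5/2}\sqrt T+d^4/\epsilon)$.

The usual self-play reduction cannot give these bounds as a black box, because private learners have no such guarantee against adaptive opponents. We instead design a duel update and a privacy mechanism that preserve a common measure, and bound the regret by a volume argument.

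## 1 Introduction

In dueling bandits, a learner repeatedly shows two items to a user and observes which one is preferred [2]. These answers can be sensitive, and the learner's later choices can reveal them. Saha and Asi [1] introduced the differentially private version of the problem. They assume that all users share one fixed linear utility, and for $K$ arms they obtain regret $\tilde O(\sum_j 1/\Delta_j+K/\epsilon)$. Privacy thus costs only an additive term in their model.

Real users differ from one another, populations drift, and aggregate preferences contain cycles. Saha and Asi ask what privacy costs in adversarial environments, and what it costs beyond utility-based preferences. We answer both questions together.

Without privacy, the standard solution is *sparring*: two adversarial bandit algorithms play against each other. This gives regret $\tilde O(\sqrt{KT})$ [3, 4], and a suitable choice of algorithm also gives logarithmic regret under a Condorcet winner [5]. Adding randomized response gives $\tilde O(\sqrt{KT}/\epsilon)$. Even for ordinary adversarial bandits, the best published private bound we know is $O(\sqrt{KT/\epsilon}+1/\epsilon)$ [6], and its best-of-both-worlds version [7] is multiplicative too. Additive costs are known for oblivious losses with full information [8], for linear contextual bandits with a fixed parameter [9], and for self-play in a fixed game, with bounds that scale with the number of action pairs [10].

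Duels present a further obstacle. Even if the preferences are fixed in advance, the payoff of an arm depends on its opponent, and the opponent depends on the learner's earlier privacy noise. Each sparring copy therefore faces an *adaptive* adversary. Against general adaptive adversaries, private regret is linear once $\epsilon$ falls below roughly $1/\sqrt T$ [11]. An additive bound must use the particular way in which a duel feeds noise back into the learner.

**Informal Problem Setting.** An adversary fixes preference relations $P_1,\dots,P_T$. In round $t$ the learner picks $(a_t,b_t)$ and sees one bit with mean $P_t(a_t,b_t)$.

**Objective.** No fixed item should have a large cumulative advantage over the items played, and the whole sequence of duels should be $\epsilon$-differentially private.

### 1.1 Our Contributions

- **Finite decision spaces (Section 3).** One algorithm has regret $\tilde O(\sqrt{KT}+K/\epsilon)$ on every preference sequence, and $\tilde O(\sum_j1/\Delta_j+K/\epsilon)$ under a Condorcet winner. Up to logarithms, it recovers the finite-arm rate of [1] without utilities, transitivity or stationarity.
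- **Optimality (Section 4).** A short lower bound shows that the worst-case rate is tight up to logarithms.
- **General action spaces (Section 5).** For adversarial bi-affine preferences in $d$ dimensions, the regret is $\tilde O(d^{5/2}\sqrt T+d^4/\epsilon)$. This model has a linear link, so it is incomparable with the logistic model of [1]. We do not claim that the powers of $d$ are optimal.

**Techniques and their origins.** Our main tool is a binary tree counter [12, 13] whose noise is redrawn by Gibbs steps. Each step is related to the exponential mechanism [14] and to the proximal sampler [15]. Volume preservation and invariant measures are familiar in continuous-time zero-sum dynamics [16, 17]. We use them in discrete time, with one-bit feedback, through an argument modeled on Jarzynski's identity [18].

Our bonuses play the role of the increasing learning rates in [19]. The passage to gap-dependent bounds is the self-bounding argument of [20, 5]. Section 5 also builds on dueling gradient descent [21] and barrier-based bandit optimization [22].

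### 1.2 Problem Setting and Notation

**Notations.** We write $\mathbf e_i$ for a standard basis vector, $\|\cdot\|$ for the Euclidean norm, and $|m|=\sum_i m_i$. The symbol $\mathbf E_t$ denotes expectation given everything drawn before round $t$, including hidden noise. Throughout, $T\ge2$, $\epsilon\in(0,1]$, $\beta\in(0,1)$ is a failure probability, and
$$L=\lceil\log_2(100T/\beta)\rceil\ge 8 .$$
We assume exact sampling from the stated densities and do not optimize constants or logarithms.

**Problem Setting.** For a decision space $\mathcal D$, an oblivious adversary fixes antisymmetric functions $\Delta_t:\mathcal D^2\to[-\frac12,\frac12]$, and $P_t=\frac12+\Delta_t$. After playing $(a_t,b_t)$, the learner observes a fresh bit $o_t\sim\mathrm{Ber}(P_t(a_t,b_t))$.

**Definition 1 (Private dueling bandit [1]).** An algorithm is $\epsilon$-DP if changing one entry of a fixed outcome sequence $o_{1:T}$ changes the probability of any event about $(a_t,b_t)_{t\le T}$ by a factor of at most $e^\epsilon$.

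**Performance Measure.** As in [4, 5], up to a factor of two, the regret is
$$\mathcal R_T(x)=\sum_{t=1}^T\varrho_t(x),\qquad \varrho_t(x)=\Delta_t(x,a_t)+\Delta_t(x,b_t),\qquad \mathcal R_T=\max_{x\in\mathcal D}\mathcal R_T(x).$$
For bounded utilities with a logistic link, this is within a constant factor of the regret in [1].

## 2 Preliminaries: Some Useful Concepts

Let $p(z)\propto e^{-\|z\|}$ be a probability density on $\mathbb R^d$. For a tuple $z$ of vectors, $p(z)$ denotes the product density.

**Definition 2 (Gibbs counter).** A counter of width $\tau>0$ stores a count $c$, initially $0$, and hidden vectors $z_0,\dots,z_{L-1}$, initially i.i.d. from $p$. It answers at most $T$ calls $\mathsf{Refresh}(\tilde v,W)$, where $\tilde v\in\mathbb R^d$ and $W\ge0$ is a weight function.

1. Increase $c$ by one, and let $2^J$ be the largest power of two dividing $c$.
2. Set $\bar v=\tilde v-\tau\sum_{j\le J}z_j$.
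3. Redraw $(z_0,\dots,z_J)$ from the density $W(\bar v+\tau\sum_{j\le J}z_j)\prod_{j\le J}p(z_j)/\mathcal N(\bar v)$.
4. Return $v=\bar v+\tau\sum_{j\le J}z_j$.

The normalizer $\mathcal N(\bar v)$ is positive and finite for every weight we use. Call a draw of noise vectors, initial or later, *small* if their norms sum to at most $40dL$.

**Lemma 1.** A Gibbs counter has the following properties.

**(a) Invariance.** For fixed $c$ and $W$, the transition $(\tilde v,z)\mapsto(v,z)$ preserves the measure $W(v)p(z)\,dv\,dz$.

**(b) Privacy.** Fix the inputs of all calls. Shifting one input $\tilde v$ by $\delta$ changes the joint density of the outputs, at every point, by a factor of at most $\exp(2L\|\delta\|/\tau)$.

**(c) Tails.** The initial draw is small except with probability $e^{-19L}$. Suppose that in some call, for some $w>0$,
$$W(\bar v+\tau x)\le we^{\|x\|/4}\ \text{ for all }x,\qquad \mathcal N(\bar v)\ge we^{-8dL}.$$
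Then that redraw is small except with conditional probability $e^{-L}$.

**(d) No accumulation.** As long as the draws made so far are small, $\|\tilde v-\bar v\|$ and $\|v-\bar v\|$ are at most $40dL^2\tau$. The sum of $v-\tilde v$ over all calls has norm at most $80dL^2\tau$.

We also use a standard martingale inequality.

**Lemma 2.** Let $X_t$ be adapted, and let $\theta>0$ satisfy $\theta|X_t|\le\frac12$. With probability at least $1-e^{-2L}$,
$$\sum_t(\mathbf E_tX_t-X_t)\le\theta\sum_tX_t^2+2L/\theta .$$

Both lemmas are proved in Appendix A.

## 3 Finite-Armed Adversarial DP-DB

Let $\mathcal D=[K]$ with $2\le K\le T$. Set
$$\sigma=\frac1{1000L^2},\qquad \eta=\frac{\epsilon\sigma}{40L},\qquad\lambda=17L .$$

### 3.1 Algorithm: Gibbs-Duel

The algorithm keeps a score $Y_i$ for each arm, which serves as an optimistic estimate of $2\eta$ times the regret against that arm. Let $N_i$ count the duels of $i$ against a different arm, and put $m_i=2+\lfloor\eta\sqrt{N_i}\rfloor$.

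**(1) Duel Selection.** For $m\in\mathbb Z_{\ge0}^K$ define
$$F_m(\nu,Y)=e^{-\nu}\,\mathbf 1\{\nu>\max Y\}\prod_i\frac{(\nu-Y_i)^{m_i}}{m_i!},\qquad Z_m(Y)=\int F_m(\nu,Y)\,d\nu .$$
If every $m_i\ge1$, integration by parts gives
$$Z_m=\sum_iZ_{m-\mathbf e_i}.\tag{1}$$
In particular, $Z_m$ is coordinatewise nondecreasing in such $m$. We draw the duel, together with a real number $\nu$, from the density
$$(a,b,\nu)\ \sim\ F_{m-\mathbf e_a-\mathbf e_b}(\nu,Y)/Z_m(Y).\tag{2}$$
By (1), this is a probability distribution, and $a$ and $b$ both have marginal $q_j=Z_{m-\mathbf e_j}/Z_m$.

Call $s_i=\nu-Y_i$ the *slack* of arm $i$. The quantity $u_i=s_i/m_i$ is an importance weight, because for $i\ne j$,
$$u_i\,F_{m-\mathbf e_i-\mathbf e_j}=F_{m-\mathbf e_j}.\tag{3}$$

**(2) Updating the Scores.** The winner's slack is multiplied by $e^{-\eta/m_i}$ and the loser's by $e^{\eta/m_j}$, where $i$ is the winner and $j$ the loser. Whichever arm wins, this preserves the measure $F_{m-\mathbf e_a-\mathbf e_b}\,d\nu\,dY$. We add a second-order correction to make the scores optimistic.

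**(3) Ensuring Privacy.** One outcome moves $Y_i$ by about $\eta u_i$, so each arm has one counter for each scale $e^k$ of $u_i$. The scale is itself chosen with noise. For $x>0$, let $\omega_k(x)$ be the probability that $k$ is the integer nearest to $\ln x+\zeta$, where $\zeta\sim\mathrm{Lap}(1/(4L))$.

**(4) Bonuses.** An arm that falls far behind has large importance weights and receives large noise. It gets a bonus whenever its distance from the leader first exceeds a new power of two.

> **Algorithm 1: Gibbs-Duel**
>
> **Init:** Draw $Y$ uniformly from $[-1,0]^K$. Set $N_i=r_i=0$. For each arm $i$ and integer $|k|\le2L$, create a one-dimensional counter $C_{i,k}$ of width $\sigma e^k$.
>
> **For** $t=1,\dots,T$:
> 1. Draw $(a,b,\nu)$ from (2), play $(a,b)$, and set $y_a=2o_t-1$, $y_b=-y_a$ if $a\ne b$. If $a=b$, go to step 5.
> 2. For $i\in\{a,b\}$, set $\tilde s_i=s_i\exp(-\eta y_i/m_i-\lambda\eta^2/m_i^2)$ and draw $k_i$ with probabilities $\omega_{k}(\tilde s_i/m_i)$.
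> 3. If $|k_i-\ln u_i|>1$ or $|k_i|>2L$ for either arm, *halt*: play $(1,1)$ in all remaining rounds.
> 4. For $i\in\{a,b\}$, let $W_i(x)=x^{m_i-1}\omega_{k_i}(x/m_i)\mathbf 1\{x>0\}$. Set $s_i'=C_{i,k_i}.\mathsf{Refresh}(\tilde s_i,W_i)$ and $Y_i\leftarrow\nu-s_i'$. Increase $N_i$ by one and update $m_i$.
> 5. For every arm $i$, while $\max Y-Y_i>2^{r_i}$, add $2^{r_i-1}$ to $Y_i$ and then increase $r_i$ by one.

### 3.2 Regret Analysis: Gibbs-Duel

Let $n_j$ be the number of rounds in which arm $j$ is played.

**Theorem 1.** Algorithm 1 is $\epsilon$-DP. For every oblivious preference sequence, with probability at least $1-\beta$, simultaneously for all $i\in[K]$,
$$\mathcal R_T(i)\le O\Big(L\sum_{j\ne i}\sqrt{n_j}+\frac{KL^5}{\epsilon}\Big).$$

**Corollary 1.** On the same event:

**(a)** $\mathcal R_T\le O(L\sqrt{KT}+KL^5/\epsilon)$.

**(b)** Suppose $\Delta_t(i^\star,j)\ge\Delta_j-c_t$ for all $t$ and $j\ne i^\star$, where $\Delta_j>0$, $c_t\ge0$ and $\sum_tc_t\le C$. With $H=\sum_{j\neq i^\star}1/\Delta_j$,
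$$\mathcal R_T(i^\star)\le O\big(L^2H+L\sqrt{HC}+KL^5/\epsilon\big).$$

*Proof of Corollary 1.* Part (a) follows from Cauchy–Schwarz and $\sum_jn_j\le2T$. In (b), $\sum_{j\ne i^\star}\Delta_jn_j\le\mathcal R_T(i^\star)+2C$. Hence $\sum_{j\ne i^\star}\sqrt{n_j}\le\sqrt{H(\mathcal R_T(i^\star)+2C)}$. Substitute this into Theorem 1 and solve for the regret. ∎

*Proof of Theorem 1.* We use five lemmas, proved in Appendix B.

**Lemma 3.** Algorithm 1 is $\epsilon$-DP.

**Lemma 4.** Except with probability $7Te^{-L}$, the following event $\mathcal G$ holds. The algorithm never halts, all noise draws are small, every draw from (2) satisfies $\nu-\max Y\le2|m|+2L$, and every $r_i$ stays at most $5L$.

The next lemma is the central one. It bounds the density of the entire state by a function that does not depend on the preferences. Let $z$ and $c$ collect the noise vectors and counts of all counters. The vector $c$ determines $N$ and $m$. Define
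$$\Gamma(n)=\sum_{l=0}^{n-1}\frac{\lambda\eta^2}{2+\lfloor\eta\sqrt l\rfloor}.$$

**Lemma 5.** Fix a deterministic schedule $r^0=0,r^1,\dots,r^T$ for the vector $r$. Restrict to the event that, through round $t$, the algorithm has not halted and $r$ has followed this schedule. The resulting sub-probability density of $(Y,z,c)$ after round $t$, with respect to Lebesgue and counting measure, is at most
$$Z_m(Y)\,p(z)\prod_i2^{m_ir_i^t}e^{\Gamma(N_i)} .$$

Since $Z_m(Y)$ decays like $e^{-\max Y}$, large scores are unlikely. In the next two lemmas, $Y$ and $m$ take their final values.

**Lemma 6.** $\mathbf P\big(\mathcal G\text{ and }\max Y>50L|m|+11KL^2\big)\le e^{-L}$.

**Lemma 7.** Outside an event of probability $6KLe^{-2L}$, on $\mathcal G$ every arm $i$ satisfies
$$2\eta\sum_t\mathbf E_t\varrho_t(i)\le\max Y+|m|+L+2 .$$

To finish, fix $i$. Every duel counted by $N_i$ involves another arm, so $N_i\le\sum_{j\ne i}n_j$. Therefore
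$$|m|\le2K+2\eta\sum_{j\ne i}\sqrt{n_j}.$$
Lemmas 6 and 7 now give
$$\sum_t\mathbf E_t\varrho_t(i)\le O\Big(L\sum_{j\ne i}\sqrt{n_j}+KL^2/\eta\Big),\qquad 1/\eta=40000L^3/\epsilon .$$

Apply Lemma 2 to $-\varrho_t(i)$ with each $\theta\in\{2^{-1},\dots,2^{-L}\}$. Since $\sum_t\varrho_t(i)^2\le\sum_{j\ne i}n_j$, the best of these choices bounds $\mathcal R_T(i)-\sum_t\mathbf E_t\varrho_t(i)$ by $O(\sqrt L\sum_{j\ne i}\sqrt{n_j}+L)$. Over all arms, the total failure probability is at most $7Te^{-L}+e^{-L}+7KLe^{-2L}\le\beta$. ∎

**Remark 1 (Where obliviousness enters).** Lemma 5 needs the law of the outcome, given the duel, to be independent of the algorithm's state. An adaptive adversary could violate this. The dependence created by self-play enters only through the choice of the duel, and identity (1) accounts for it exactly.

## 4 Lower Bound

The two terms below are the standard non-private bound and the privacy term identified in [1]. Appendix C gives a short proof for completeness.

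**Theorem 2.** Let $8\le K\le T$. For every $\epsilon$-DP algorithm there is a fixed preference matrix with a Condorcet winner on which
$$\mathbf E\,\mathcal R_T=\Omega\big(\min\{T,\sqrt{KT}+K/\epsilon\}\big).$$

Take $\beta=1/T$ in Corollary 1. The minimax expected regret is then $\tilde\Theta(\min\{T,\sqrt{KT}+K/\epsilon\})$. Up to logarithms, adversarial cyclic preferences are no harder than a fixed matrix with a Condorcet winner.

## 5 General Action Space

Let $\mathcal D\subset\mathbb R^d$ be compact, with $d\le T$. We assume bi-affine preferences:
$$\Delta_t(x,x')=\langle w_t,x-x'\rangle+x^\top A_tx',\qquad A_t^\top=-A_t .$$
The first term is a time-varying utility and the second allows cycles. This form is preserved by affine changes of coordinates.

Let $\mathcal X=\operatorname{conv}\mathcal D$. Passing to its affine hull, we may assume it has nonempty interior. Let $\psi$ be a $\vartheta$-self-concordant barrier for $\mathcal X$, with $\vartheta\ge1$. Every convex body has one with $\vartheta=d$ [24].

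Write $\|h\|_x=(h^\top\nabla^2\psi(x)h)^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. We use the following facts [23, §4.1–4.2], for interior $x$, any $x'\in\mathcal X$, and $\rho=\|x'-x\|_x$.

- **(B1)** The ellipsoid $\{x+h:\|h\|_x\le1\}$ lies in $\mathcal X$.
- **(B2)** $\|\nabla\psi(x)\|_x^*\le\sqrt\vartheta$ and $\langle\nabla\psi(x),x'-x\rangle\le\vartheta$.
- **(B3)** If $x'$ is interior, then $\langle\nabla\psi(x')-\nabla\psi(x),x'-x\rangle\ge\rho^2/(1+\rho)$ and $\psi(x')\ge\psi(x)+\langle\nabla\psi(x),x'-x\rangle+\rho-\ln(1+\rho)$.

### 5.1 Algorithm: Barrier-Gibbs-Duel

The analogue of a scale is now an ellipsoid, and there are too many ellipsoids to keep a counter for each. We therefore discard counters and pay for the noise they leave behind.

**(1) Phases in a Fixed Geometry.** Each phase runs dueling gradient ascent inside one ellipsoid from (B1), with a fresh Gibbs counter.

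**(2) A Volume-Preserving Update.** The duel $(v+u/2,v-u/2)$ moves $v$ in the direction $\pm u$. By skew-symmetry, the winning probability is constant along that line. Hence the update preserves Lebesgue measure.

**(3) Paying for Discarded Noise.** The centers of the ellipsoids move with a smaller step size than the iterates within a phase. A phase in which the iterate travels far therefore contributes a negative term to the regret bound, and this term covers its noise.

In this section, set
$$\alpha=\frac1{200\vartheta},\quad\tau=\frac{\alpha}{320dL^2},\quad\eta=\min\Big\{\frac{\epsilon\tau}{2dL},\frac1{d\sqrt{\vartheta T}}\Big\},\quad M=\Big\lfloor\frac{\alpha^2}{8\eta^2d^2L}\Big\rfloor\ge1,$$
and let $W(v)=\exp(-\|v\|^2/(8\tau))$.

> **Algorithm 2: Barrier-Gibbs-Duel**
>
> **For** phases $\ell=1,2,\dots$, until $T$ rounds have been played:
> 1. Let $x_\ell$ maximize $\frac18\sum_{l<\ell}\langle h_l,x\rangle-\psi(x)$. Put $H_\ell=\nabla^2\psi(x_\ell)$.
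> 2. Draw $v$ uniformly from the ball of radius $\alpha/4$. Create a $d$-dimensional counter of width $\tau$.
> 3. Repeat until $\|v\|>\frac12$, or the phase has lasted $M$ rounds, or time runs out:
>    - Draw $u$ uniformly from the unit sphere.
>    - Play independent random $a_t,b_t\in\mathcal D$ with means $x_\ell+H_\ell^{-1/2}(v+u/2)$ and $x_\ell+H_\ell^{-1/2}(v-u/2)$.
>    - Set $\hat g_t=\frac d2(2o_t-1)u$, then $\tilde v=v+\eta\hat g_t$, then $v\leftarrow\mathsf{Refresh}(\tilde v,W)$.
> 4. Let $V_\ell$ be the final $v$, and set $h_\ell=H_\ell^{1/2}V_\ell-\alpha\nabla\psi(x_\ell)$.

Both means lie in $\mathcal X$ by (B1), so Carathéodory's theorem supplies the required distributions on $\mathcal D$.

### 5.2 Regret Analysis: Barrier-Gibbs-Duel

**Theorem 3.** Algorithm 2 is $\epsilon$-DP. For every oblivious sequence of bi-affine preferences, with probability at least $1-\beta$,
$$\mathcal R_T\le O\Big(\vartheta^{3/2}dL\sqrt T+\frac{\vartheta^2d^2L^4}{\epsilon}\Big).$$
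With $\vartheta=d$, this is $\tilde O(d^{5/2}\sqrt T+d^4/\epsilon)$ for every $\mathcal D$. For the Euclidean ball, where $\vartheta=1$, it is $\tilde O(d\sqrt T+d^2/\epsilon)$.

*Proof.* For privacy, consider the transcript consisting of the initial points, directions, duels and counter outputs. Together with the outcomes, it determines all phases and all counter inputs. At a fixed transcript, flipping one outcome shifts one input by a vector of norm $\eta d$ and changes nothing else. By Lemma 1(b), the transcript density changes by a factor of at most $\exp(2L\eta d/\tau)\le e^\epsilon$.

For the regret, let $\bar x_t=x_\ell+H_\ell^{-1/2}v$ be the midpoint of the two means in round $t$. Let $Q_\ell$ be the sum of $(\|v\|^2-\|\tilde v\|^2)/2$ over the counter calls of phase $\ell$, where $v$ is the output on input $\tilde v$. Appendix D proves the next two lemmas. The first says that the noise adds almost nothing to $\|v\|^2$ in total, however long the phase lasts.

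**Lemma 8.** Except with probability $3Te^{-L}$, all noise draws are small, and every phase has $\|V_\ell\|\le1$ and $Q_\ell\le1/100$.

**Lemma 9.** Except with probability $7Te^{-L}$, the conclusion of Lemma 8 holds and, for all phases $\ell$ and all $x\in\mathcal X$,
$$\eta\sum_{t\in\text{phase }\ell}\Delta_t(x,\bar x_t)\le\langle h_\ell,x-x_\ell\rangle-\tfrac12\|V_\ell\|^2+\tfrac1{25}.$$

Let $\Phi_\ell$ be the maximum value in step 1, and put $\gamma_\ell=\|h_\ell\|^*_{x_\ell}/8$. By (B2), $\gamma_\ell\le(\|V_\ell\|+\alpha\sqrt\vartheta)/8\le\frac14$. Optimality of $x_\ell$ and (B3) give
$$\Phi_{\ell+1}-\Phi_\ell-\tfrac18\langle h_\ell,x_\ell\rangle\le\sup_{\rho\ge0}\{\gamma_\ell\rho-\rho+\ln(1+\rho)\}\le\gamma_\ell^2 .$$
Summing over phases, for every interior $x$,
$$\sum_\ell\langle h_\ell,x-x_\ell\rangle\le8(\psi(x)-\psi(x_1))+\sum_\ell\big(\tfrac14\|V_\ell\|^2+\tfrac1{100}\big).$$
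Combining this with Lemma 9,
$$\eta\sum_t\Delta_t(x,\bar x_t)\le8(\psi(x)-\psi(x_1))+\sum_\ell\big(\tfrac1{20}-\tfrac14\|V_\ell\|^2\big).$$
A phase with $\|V_\ell\|>\frac12$ contributes a negative term. There are at most $1+T/M$ other phases.

Given any $x\in\mathcal X$, apply this bound to $x'=(1-1/T)x+x_1/T$. Integrating (B2) along the segment gives $\psi(x')-\psi(x_1)\le\vartheta\ln T$. Replacing $x$ by $x'$ changes $\sum_t\Delta_t(x,\bar x_t)$ by at most $1$. Thus
$$\sum_t\Delta_t(x,\bar x_t)\le O\big(\vartheta L/\eta+\eta T\vartheta^2d^2L\big),$$
which has the claimed order.

It remains to pass to the realized regret. We have $\mathbf E_t\varrho_t(x)=2\Delta_t(x,\bar x_t)$, and the deviation $\sum_t(\varrho_t(x)-\mathbf E_t\varrho_t(x))$ is affine in $x$. Take a simplex of maximum volume in $\mathcal X$. By Azuma's inequality, the deviation has absolute value at most $\sqrt{2TL}$ at all $d+1$ vertices, except with probability $2(d+1)e^{-L}$. By maximality, every point of $\mathcal X$ has barycentric coordinates in $[-1,1]$. So the deviation is at most $(d+1)\sqrt{2TL}$ everywhere. The total failure probability is at most $11Te^{-L}\le\beta$. ∎

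## 6 Conclusion

The additive cost of privacy found by Saha and Asi does not depend on a shared utility or on stationarity. With $K$ arms it is $K/\epsilon$, up to logarithms, for every oblivious preference sequence, and the algorithm that achieves it also adapts to gaps. For bi-affine preferences in $d$ dimensions, the terms in $\sqrt T$ and $1/\epsilon$ still separate.

**Future Directions.** The optimal powers of $d$ in Theorem 3 and of $L$ in Theorem 1 remain open. It would also be useful to have efficient finite-precision implementations, and to extend the volume argument to comparisons among more than two items.

# Supplementary Material

## A Appendix for Section 2

### Proof of Lemma 1

**(a)** The change of variables $(\tilde v,z)\mapsto(\bar v,z)$ has Jacobian one. Under the stated measure, step 3 resamples $z_0,\dots,z_J$ from their conditional law given $\bar v$ and the remaining noise vectors. This preserves the measure, and step 4 changes variables back.

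**(b)** In each call, use the output $v$ as a variable in place of the new $z_J$. The joint density of the outputs and all other noise draws is the initial density times
$$\prod_{\text{calls}}\tau^{-d}\,\frac{W(v)\prod_{j\le J}p(z_j)}{\mathcal N(\bar v)} .$$
Hold these variables fixed and shift the input of call $c$ by $\delta$. Then $\bar v$ shifts by $\delta$, and the new $z_J$ shifts by $-\delta/\tau$.

This $z_J$ is next used in call $c+2^J$, whose level $J'$ exceeds $J$. There, $\bar v$ again shifts by $\delta$, and among the new noise vectors only $z_{J'}$ shifts. The levels increase strictly, so at most $L$ calls are affected.

Since $\ln p$ is 1-Lipschitz, $p(z_J)$ changes by a factor of at most $e^{\|\delta\|/\tau}$ in each affected call. The same holds for $\mathcal N(\bar v)$, by translating $z_J$ in the integral that defines it. Integrating out the hidden draws proves the claim.

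This formula also covers inputs chosen as functions of earlier outputs, since fixing the outputs fixes those inputs.

**(c)** Under $p$, the norm $\|z\|$ has the $\mathrm{Gamma}(d,1)$ law. So the sum $\Sigma$ of at most $L$ independent norms satisfies $\mathbf E_pe^{\Sigma/2}\le2^{dL}$. Markov's inequality handles the initial draw. For a redraw, the failure probability is at most
$$e^{8dL}\,\mathbf E_p\big[e^{\Sigma/4}\mathbf 1\{\Sigma>40dL\}\big]\le e^{8dL}e^{-10dL}2^{dL}\le e^{-L}.$$

**(d)** Each of the $L$ stored vectors has norm at most $40dL$, which gives the first claim. The differences $v-\tilde v$ telescope to $\tau\sum_j(z_j^{\rm final}-z_j^{\rm initial})$, which gives the second. ∎

### Proof of Lemma 2

For $x\ge-\frac12$ we have $e^{x-x^2}\le1+x$. Hence
$$\mathbf E_te^{-\theta X_t-\theta^2X_t^2}\le1-\theta\mathbf E_tX_t\le e^{-\theta\mathbf E_tX_t}.$$
So $\exp\sum_t(\theta\mathbf E_tX_t-\theta X_t-\theta^2X_t^2)$ has mean at most one. Apply Markov's inequality. ∎

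## B Appendix for Section 3

### Proof of Lemma 3

Let the transcript consist of the initial $Y$, all triples $(a,b,\nu)$, all scales $k_i$, and all counter outputs. It determines $Y$, $m$, $r$, the slacks $s_i$ and the halting decision in every round. For a fixed outcome sequence, its density is the product of the output densities of the counters and the conditional densities of the other draws.

Fix a transcript and flip $o_t$. Only $\tilde s_a$ and $\tilde s_b$ in round $t$ change. Each $\ln\tilde s_i$ moves by $2\eta/m_i\le\eta$, so each factor $\omega_{k_i}(\tilde s_i/m_i)$ changes by a factor of at most $e^{4L\eta}$.

If the algorithm halts in this round, no other factor changes. Otherwise $u_i\le e^{k_i+1}$, and one input of each of two counters moves by at most
$$2s_i\sinh(\eta/m_i)\le3\eta u_i\le9\eta e^{k_i}.$$
By Lemma 1(b), the total privacy loss is at most $8L\eta+36L\eta/\sigma\le\epsilon$. ∎

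### Proof of Lemma 4

We bound the probability of a first failure in a given round.

*The variable $\nu$.* Suppose $\nu$ has density proportional to $F_{m'}(\cdot,Y)$, where $|m'|<|m|$. Then $\xi=\nu-\max Y$ has density $e^{-\xi}$ times a polynomial with nonnegative coefficients. It is therefore a mixture of Gamma laws of shape at most $|m|$, and $\mathbf Ee^{\xi/2}\le2^{|m|}$. Consequently
$$\mathbf P(\xi>2|m|+2L)\le e^{-L}.\tag{4}$$
This applies to (2), conditionally on $(a,b)$.

*Halting.* By (3), $\mathbf E_t[u_a\mathbf 1\{a\ne b\}]\le K$. For $i\ne j$, identity (1) gives
$$\mathbf E_t[1/u_i\mid a=i,b=j]=\frac{m_i}{m_i-1}\cdot\frac{Z_{m-2\mathbf e_i-\mathbf e_j}}{Z_{m-\mathbf e_i-\mathbf e_j}}\le2 .$$
The same bounds hold for $u_b$. By Markov's inequality, the probability that $a\ne b$ and $|\ln u_i|>2L-1$ for either arm is at most $2(K+2)e^{1-2L}\le e^{-L}$.

Each variable $\zeta$ used to choose a scale has $|\zeta|\le\frac14$ except with probability $e^{-L}$. Also $\tilde s_i/s_i\in[0.99,1.01]$. Outside these failures, $|k_i-\ln u_i|\le1$ and $|k_i|\le2L$, so the algorithm does not halt.

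*Noise.* Drop the arm index. The counter used has width $\tau=\sigma e^k\le e\sigma s/m$. If its earlier draws were small, Lemma 1(d) gives $\bar v\in[0.9s,1.1s]$. Put $w=\bar v^{\,m-1}$. Then
$$W(\bar v+\tau x)\le w\exp\big((m-1)\tau|x|/\bar v\big)\le we^{|x|/4}.$$
Under $p$, the sum $x=\sum_{j\le J}z_j$ is symmetric with $\mathbf E|x|\le L$. It therefore lies in $[0,4L]$ with probability at least $\frac14$. For such $x$ we have $\bar v+\tau x\in[\bar v,1.2s]$, so $\ln((\bar v+\tau x)/m)$ is within $2$ of $k$. The factor $\omega_k$ in $W$ is then at least
$$\mathbf P(1.5\le\zeta\le2.5)=\tfrac12(e^{-6L}-e^{-10L})\ge e^{-7L}.$$
Thus $\mathcal N(\bar v)\ge we^{-8L}$, and Lemma 1(c) applies to both calls of the round.

These failures have total probability at most $6e^{-L}$ per round. The initial draws contribute $K(4L+1)e^{-19L}\le e^{-L}$.

*Bonus levels.* In the absence of failures, Lemma 1(d) gives $|s_i'-s_i|\le s_i\le2Te^{2L}$. Bonuses never increase $\max Y-\min Y$. This spread therefore stays at most $1+4T^2e^{2L}\le2^{5L}$, and so $r_i\le5L$. ∎

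### Proof of Lemma 5

Initially $Y\le0$, so $Z_m(Y)\ge Z_m(0)=|m|!/\prod_im_i!\ge1$ and the bound holds.

Assume the bound after round $t-1$. Write $\kappa(N)=\prod_i2^{m_ir_i^{t-1}}e^{\Gamma(N_i)}$. Fix the count vector $c^+$ after round $t$, with associated $N^+$ and $m^+$. We claim that each ordered pair $(a,b)$ contributes at most
$$\kappa(N^+)\,Z_{m^+-\mathbf e_a-\mathbf e_b}(Y)\,p(z)\tag{5}$$
to the density just before step 5.

Multiply the induction bound by (2). For any earlier count vector $c$, the joint density of $(Y,z,c,a,b,\nu)$ is at most
$$\kappa(N)\,F_{m-\mathbf e_a-\mathbf e_b}(\nu,Y)\,p(z).\tag{6}$$
If $a=b$, nothing changes, and integrating over $\nu$ gives (5).

Now let $a\ne b$. Then $N=N^+-\mathbf e_a-\mathbf e_b$, whichever scales are chosen. Fix $\nu$ and use the slacks as coordinates. The bound (6) depends on $(s_a,s_b)$ only through $s_a^{m_a-1}s_b^{m_b-1}$ on the positive quadrant.

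*The outcome.* Multiplication by $\rho>0$ sends the density $s^{m-1}$ to $\rho^{-m}s^{m-1}$. For either outcome, the slack update in step 2 therefore multiplies (6) by
$$\exp\Big(\eta(y_a+y_b)+\frac{\lambda\eta^2}{m_a}+\frac{\lambda\eta^2}{m_b}\Big).$$
Here $y_a+y_b=0$, and the remaining terms are exactly the increments of $\Gamma(N_a)$ and $\Gamma(N_b)$. The two outcomes have probabilities $P_t(a,b)$ and $1-P_t(a,b)$, which do not depend on the state. After averaging over them, (6) holds at the new slacks with $\kappa(N^+)$ in place of $\kappa(N)$.

*The scales and the noise.* Choosing $(k_a,k_b)$ multiplies this bound by $\omega_{k_a}(\tilde s_a/m_a)\,\omega_{k_b}(\tilde s_b/m_b)$. Halting only removes mass. As a function of the two slacks and the noise, the bound is now proportional to $W_a(\tilde s_a)W_b(\tilde s_b)p(z)$. By Lemma 1(a), it still holds after both refreshes, with $s_i'$ in place of $\tilde s_i$.

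*Summing.* Given $c^+$ and $(a,b)$, each pair of scales corresponds to at most one earlier count vector. Sum over the scales using $\sum_k\omega_k\le1$, and integrate over $\nu$. The result is at most $\kappa(N^+)Z_{m-\mathbf e_a-\mathbf e_b}(Y)p(z)$. Since $m\le m^+$, monotonicity of $Z$ gives (5).

By two applications of (1), the sum of (5) over all $(a,b)$ is $\kappa(N^+)Z_{m^+}(Y)p(z)$.

Finally, on the event that $r$ follows the schedule, step 5 translates $Y$ by a fixed vector. Each bonus to arm $i$ leaves $\max Y$ unchanged and at most halves $\nu-Y_i$, for every $\nu>\max Y$. So it decreases $Z_{m^+}(Y)$ by a factor of at most $2^{m_i^+}$. The increase of $r_i$ supplies exactly this factor. ∎

### Proof of Lemma 6

Fix the final count vector and a schedule with all entries at most $5L$. At the end, $\max Y-Y_i\le2^{5L}$ for every $i$. On this region,
$$Z_m(Y)\le e^{-\max Y}\frac{2^{5L|m|}}{\prod_im_i!}\int_0^\infty e^{-x}(1+x)^{|m|}dx\le e^{1-\max Y}(2^{5L}K)^{|m|}.$$
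Since $2+\lfloor\eta\sqrt l\rfloor\ge\eta\sqrt{l+1}$, we also have $\Gamma(N_i)\le2\lambda\eta\sqrt{N_i}\le34Lm_i$.

The part of the region with $\max Y\in[x,x+dx]$ has volume at most $K2^{5LK}dx$. Integrate the bound of Lemma 5, using $|m|\ge2K$ and $K\le2^L$. The probability of not halting and having these counts, this schedule and $\max Y>x$ is at most $e^{50L|m|-x}$.

There are at most $(T+1)^{K(4L+1)}\le2^{5KL^2}$ count vectors. A schedule is specified by the round, if any, in which each arm reaches each level. So there are at most $(T+1)^{5KL}\le2^{5KL^2}$ schedules. Take $x=50L|m|+11KL^2$ in each case and sum. The total is at most $2^{10KL^2}e^{-11KL^2}\le e^{-L}$. ∎

### Proof of Lemma 7

Fix $i$. Let $X_t=u_iy_i$ if round $t$ reaches step 2 with $i\in\{a,b\}$, and let $X_t=0$ otherwise. Before halting, (3) applied to both orders of the pair gives
$$\mathbf E_tX_t=4\sum_{j\ne i}q_j\Delta_t(i,j)=2\mathbf E_t\varrho_t(i).$$

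Let $S_t$ be the value of $2^{r_i}+2|m|+2L$ at the start of round $t$, and let $S=S_{T+1}$. This sequence is predictable and nondecreasing. On $\mathcal G$, we have $s_i\le S_t\le S\le2^{6L}$ in every round.

*Estimation error.* For each $\hat S\in\{2,4,\dots,2^{6L}\}$, define
$$\bar X_t=X_t\,\mathbf 1\{\nu-\max Y\le2|m|+2L\}\,\mathbf 1\{S_t\le\hat S\}.$$
Then $|\bar X_t|\le\hat S/2$. When $S_t\le\hat S$, equations (3) and (4), with $m'=m-\mathbf e_j$, give $|\mathbf E_t\bar X_t-\mathbf E_tX_t|\le2e^{-L}$.

Apply Lemma 2 with $\theta=16L\eta/\hat S$, and take a union bound over $i$ and $\hat S$. On $\mathcal G$, choose $\hat S\in[S,2S)$, so that $\bar X_t=X_t$ for all $t$. This gives
$$\eta\sum_t\mathbf E_tX_t\le\sum_t\Big(\eta X_t+\frac{16L\eta^2X_t^2}{S}\Big)+\frac S4+\frac12 .\tag{7}$$

Put $h=\eta/m_i$ and $x=hy_i+\lambda h^2$, so that $|x|\le2h\le1$. In each round that updates arm $i$,
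$$s_i-\tilde s_i\ge s_i(x-x^2)\ge\eta X_t+(\lambda-4)\frac{\eta^2X_t^2}{s_i}.$$
Since $\lambda-4\ge16L$, the sum on the right of (7) is at most $\sum(s_i-\tilde s_i)$.

*Privacy noise.* Every scale used by arm $i$ has $e^k\le eS/2$. The widths of its used counters therefore sum to at most $2.2\sigma S$. By Lemma 1(d),
$$\sum(s_i'-\tilde s_i)\le80L^2\cdot2.2\sigma S\le S/4 .$$

*Bonuses.* Arm $i$ starts with $Y_i\ge-1$ and receives bonuses totaling $(2^{r_i}-1)/2$. Hence
$$\sum(s_i-s_i')\le\max Y+1-(2^{r_i}-1)/2 .$$

Add the last two displays and substitute into (7):
$$\eta\sum_t\mathbf E_tX_t\le\max Y+2+\frac{S-2^{r_i}}2=\max Y+|m|+L+2 .\qquad∎$$

## C Appendix for Section 4

### Proof of Theorem 2

Under $P^0$, all duels are fair. Under $P^i$, arm $i$ beats every other arm with probability $\frac12+\gamma$, and the remaining duels are fair.

Fix $n\le T$, and let $U_i$ count the rounds among the first $n$ that involve arm $i$. Some $i$ has $\mathbf E_0U_i\le2n/K$. For this arm, the event $E=\{U_i\le4n/K\}$ has $\mathbf P_0(E)\ge\frac12$. Under $P^i$, the regret against $i$ is nonnegative, and on $E$ it is at least $\gamma n/2$.

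*The statistical term.* Take $n=T$ and $\gamma=\frac18\sqrt{K/T}$. The KL divergence from $\mathbf P_0$ to $\mathbf P_i$ is at most $4\gamma^2\mathbf E_0U_i\le\frac18$. Pinsker's inequality gives $\mathbf P_i(E)\ge\frac14$, so the expected regret is $\Omega(\sqrt{KT})$.

*The privacy term.* Take $n=\min\{T,\lfloor K/\epsilon\rfloor\}$ and $\gamma=\frac14$. The probability of a given sequence of $n$ duels is the average of its probability given $o_{1:n}$, over independent $o_t\sim\mathrm{Ber}(P(a_t,b_t))$. For a sequence in $E$, couple these outcomes under $P^0$ and $P^i$ so that they differ in at most $4n/K\le4/\epsilon$ positions. Group privacy gives $\mathbf P_i(E)\ge e^{-4}/2$. The expected regret is therefore $\Omega(\min\{T,K/\epsilon\})$.

The larger of the two bounds proves the theorem. ∎

## D Appendix for Section 5

Condition on the history before phase $\ell$, and use the coordinates $x=x_\ell+H_\ell^{-1/2}v$. The preferences in this phase become deterministic forms
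$$\Delta_t(v,v')=\langle w_t,v-v'\rangle+v^\top A_tv',$$
with new vectors $w_t$ and skew-symmetric matrices $A_t$. Put $g_t(v)=w_t+A_tv$. Skew-symmetry gives
$$\Delta_t(\xi,v)=\langle g_t(v),\xi-v\rangle,\qquad \Delta_t(v+u/2,v-u/2)=\langle u,g_t(v)\rangle.\tag{8}$$
For $\|v\|\le\frac12$, it follows that $\|g_t(v)\|\le\frac12$ and $\mathbf E_t\hat g_t=d\,\mathbf E[uu^\top]g_t(v)=g_t(v)$.

### Proof of Lemma 8

*Noise.* If the earlier draws were small, Lemma 1(d) gives $\|\bar v\|\le\frac12+\frac{\eta d}2+\frac\alpha8\le1$. Also
$$W(\bar v+\tau x)=W(\bar v)\exp\big(-\langle\bar v,x\rangle/4-\tau\|x\|^2/8\big)\le W(\bar v)e^{\|x\|/4}.$$
Under $p$, the sum $x=\sum_{j\le J}z_j$ has mean zero and $\mathbf E\|x\|^2\le Ld(d+1)$. Jensen's inequality gives $\mathcal N(\bar v)\ge W(\bar v)e^{-8dL}$. By Lemma 1(c), all draws in all phases are small except with probability $2Te^{-L}$. In that case, every counter output has norm at most $1$.

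*The bound on $Q_\ell$.* Let $Q^{(n)}$ be the sum of the first $n$ terms of $Q_\ell$. For the state $(v,z)$ after $n$ rounds of the phase, define the weighted measure
$$\mu_n(B)=\mathbf E\big[e^{Q^{(n)}/(4\tau)}\,\mathbf 1\{\text{the phase has at least }n\text{ rounds},\ (v,z)\in B\}\big].$$
Let $D$ be the reciprocal of the volume of the ball of radius $\alpha/4$. We claim that $\mu_n$ has density at most $Dp(z)$. This holds for $n=0$.

For the inductive step, restrict $\mu_n$ to runs that continue. Its density $f$ is still at most $Dp(z)$, and it is supported on $\|v\|\le\frac12$.

Fix the direction $u$. Since $u^\top A_tu=0$, the winning probability $\pi=\frac12+\langle u,g_t(v)\rangle$ is constant along every line parallel to $u$. It lies in $[0,1]$ on each such line that meets the support of $f$. The density after the gradient step is therefore
$$\pi f\big(\tilde v-\tfrac{\eta d}2u,z\big)+(1-\pi)f\big(\tilde v+\tfrac{\eta d}2u,z\big)\le Dp(z).$$
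Averaging over $u$ preserves this bound.

The refresh multiplies the weight by $W(\tilde v)/W(v)$. Its effect on the measure is to multiply by $W$, apply the transition, and divide by $W$. By Lemma 1(a), the bound $Dp(z)$ is preserved. This proves the claim.

It follows that $\mu_n(\|v\|\le1)\le(4/\alpha)^d$. By Markov's inequality, the probability that the phase reaches round $n$ with $\|v\|\le1$ and
$$Q^{(n)}>4\tau\big(d\ln(4/\alpha)+2L\big)$$
is at most $e^{-2L}$. This threshold is below $1/100$. A union bound over phases and values of $n$ costs at most $T^2e^{-2L}\le Te^{-L}$. ∎

### Proof of Lemma 9

Let $v_t$ be the iterate at the start of round $t$, and write $g_t=g_t(v_t)$. All sums below run over phase $\ell$.

We use the following inequality [25, Theorem 3.5]. A Euclidean martingale started at zero, with $M$ increments of norm at most $d$, ever reaches norm $x$ with probability at most $2e^{-x^2/(2Md^2)}$. Our choice of $M$ gives $\eta d\sqrt{2ML}\le\alpha/2$. So, except with probability $4e^{-L}$ per phase,
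$$\Big\|\eta\sum(\hat g_t-g_t)\Big\|\le\frac\alpha2,\qquad\Big|\eta\sum\langle\hat g_t-g_t,v_t\rangle\Big|\le\frac\alpha2 .$$
Assume these bounds and the conclusion of Lemma 8.

The initial iterate $v_{\rm init}$ has norm at most $\alpha/4$. By Lemma 1(d), so does the accumulated noise. Hence
$$\Big\|\eta\sum g_t-V_\ell\Big\|\le\alpha.\tag{9}$$

Telescoping the squared norm over the phase gives
$$\tfrac12\|V_\ell\|^2=\tfrac12\|v_{\rm init}\|^2+Q_\ell+\sum\big(\eta\langle\hat g_t,v_t\rangle+\eta^2d^2/8\big).$$
Since $Q_\ell\le\frac1{100}$, $M\eta^2d^2\le\alpha^2$ and $\alpha\le\frac1{200}$, we obtain
$$\eta\sum\langle g_t,v_t\rangle\ge\tfrac12\|V_\ell\|^2-\tfrac1{50}.\tag{10}$$

For $x\in\mathcal X$, let $\xi=H_\ell^{1/2}(x-x_\ell)$. Equations (8), (9) and (10) give
$$\eta\sum\Delta_t(x,\bar x_t)\le\langle V_\ell,\xi\rangle+\alpha\|\xi\|-\tfrac12\|V_\ell\|^2+\tfrac1{50}.\tag{11}$$

It remains to bound $\|\xi\|$ by an affine function of $x$. Let $x''=(x+x_\ell)/2$. By (B3), the inequality $\rho^2/(1+\rho)\ge\rho-1$, and then (B2) at $x''$,
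$$\tfrac12\|\xi\|-1\le\big\langle\nabla\psi(x'')-\nabla\psi(x_\ell),\tfrac12(x-x_\ell)\big\rangle\le\vartheta-\tfrac12\langle\nabla\psi(x_\ell),x-x_\ell\rangle .$$
Thus $\|\xi\|\le4\vartheta-\langle\nabla\psi(x_\ell),x-x_\ell\rangle$. Substitute this into (11), and use $4\alpha\vartheta=\frac1{50}$ and the definition of $h_\ell$. ∎
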